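\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,graphicx,cite}
\usepackage{algorithm,algpseudocode}
\usepackage[most]{tcolorbox}
\usepackage{colortbl}
\usepackage{hyperref}
\definecolor{LightCyan}{rgb}{0.88,1,1}
\newtcolorbox{mybox}[1]{colframe=gray!25,colback=gray!10,coltitle=black,title={#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assump}{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\x}{\mathbf{x}}\newcommand{\y}{\mathbf{y}}\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}\newcommand{\g}{\mathbf{g}}
\newcommand{\ab}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\cb}{\mathbf{c}}
\newcommand{\db}{\mathbf{d}}\newcommand{\eb}{\mathbf{e}}\newcommand{\hb}{\mathbf{h}}
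\newcommand{\pb}{\mathbf{p}}\newcommand{\qb}{\mathbf{q}}\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}\newcommand{\zb}{\boldsymbol{\zeta}}
\newcommand{\tb}{\boldsymbol{\vartheta}}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Y}{\mathcal{Y}}\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Oh}{\mathcal{O}}\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Pb}{\overline{\Phi}}\newcommand{\Ph}{\widehat{\Phi}}
\newcommand{\Jh}{\widehat{J}}\newcommand{\hh}{\widehat{\mathbf{h}}}
\newcommand{\algo}{SL-BLO}

\title{\Large\bf A Sliding Algorithm with Radius-Free Sample Complexity\\ for Linearly Constrained Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic bilevel problems whose lower-level (LL) problem is strongly convex and linearly constrained. Existing guarantees for an $(\epsilon,\delta)$-Goldstein stationary point use a number of upper-level (UL) gradients proportional to $1/\delta$. The bound is $\Ot(\delta^{-1}\epsilon^{-4})$ for the DS-BLO method of Khanduri et al., and $\Ot(\delta^{-1}\epsilon^{-3})$ in later work on noiseless problems. We show that the dimension-free UL sample complexity is $\Theta(\min\{\epsilon^{-4},\delta^{-1}\epsilon^{-3}\})$. It therefore stays bounded as $\delta\to0$, unlike the complexity of general Lipschitz minimization. Under mean-squared smoothness it is $\Theta(\epsilon^{-3})$. These rates are attained for the original objective by a first-order algorithm that needs neither a constraint qualification nor active-set identification. When LL Hessians are available, as in DS-BLO, a variant reduces the number of true LL solves to $\Oh(d_u^{1/4}\delta^{-1/2}\epsilon^{-3/2})$ for small $\delta$, where $d_u$ is the UL dimension, at the cost of polynomially many convex quadratic programs. Finally, we give an algorithm that draws $\Ot(\epsilon^{-4})$ samples in total and converges with high probability to an $\epsilon$-Clarke stationary point.
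\end{abstract}

\section{Introduction}
In a bilevel problem, an \emph{upper-level (UL)} objective is evaluated at the solution of a \emph{lower-level (LL)} problem. Hyperparameter selection \cite{franceschi}, adversarial training \cite{dsblo} and optimization layers \cite{ffo} all have this form, and the last two typically constrain the LL variable. We consider the class studied by Khanduri, Tsaknakis, Zhang, Liu and Hong \cite{dsblo}:
\begin{mybox}{\bf Stochastic bilevel problem with a linearly constrained lower level}
\vspace{-4mm}
\begin{subequations}\label{eq:problem}
\begin{align}
&\min_{\x\in\R^{d_u}}F(\x)\coloneqq f(\x,\y^*(\x))\\
&\text{s.t. }\ \y^*(\x)=\argmin_{\y\in\Y(\x)}g(\x,\y),\qquad \Y(\x)\coloneqq\{\y\in\R^{d_\ell}:A\y+B\x\le\bb\}.
\end{align}
\end{subequations}
\end{mybox}
\noindent Here $g$ is deterministic and strongly convex in $\y$, while $f$ is smooth and is seen only through stochastic gradients. We call one such gradient a \emph{UL sample}.

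The implicit function $F$ has kinks where the active set changes. Algorithms are therefore compared by the cost of reaching an $(\epsilon,\delta)$-Goldstein stationary point \cite{goldstein,zhang2020}, that is, a point where some convex combination of subgradients taken within distance $\delta$ has norm at most $\epsilon$. This notion approaches Clarke stationarity as the radius $\delta$ tends to zero.

For deterministic problems, Kornowski et al.\ \cite{kornowski2024} obtained the complexity $\Ot(d_u\delta^{-1}\epsilon^{-3})$, and $\Ot(\delta^{-1}\epsilon^{-4})$ given the LL multipliers. The main theorem of \cite{dsblo} gives $\Ot(\delta^{-1}\epsilon^{-4})$ iterations for a randomly perturbed version of \eqref{eq:problem}. Each iteration uses one UL sample, one LL solve that identifies the active set, and second derivatives of $g$. Phan and Wang \cite{phan} state a first-order bound of $\Ot(\delta^{-1}\epsilon^{-5})$ with noise at both levels. Zhao et al.\ \cite{ffo} reach $\Ot(\delta^{-1}\epsilon^{-3})$ without noise, assuming active-set identification and the linear independence constraint qualification (LICQ). Other recent methods treat a barrier surrogate of $F$ \cite{hong2026} or apply zeroth-order smoothing to the LL response \cite{fischer,bizol}.

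The rate $\delta^{-1}\epsilon^{-3}$ is optimal for general Lipschitz functions with stochastic gradients \cite{cutkosky}. For zero-respecting methods it is optimal even with exact gradients \cite{kornowski2026}. To go below it one must use the structure of \eqref{eq:problem}. The structure we use is that all the noise lies in the smooth function $f$, while all the nonsmoothness lies in the noiseless map $\y^*$. Table \ref{tab:comparison} summarizes the resulting guarantees.

\begin{table}[t]
\centering
\caption{Cost of an $(\epsilon,\delta)$-Goldstein stationary point, with problem constants suppressed. For earlier works we list the single count they report. \textbf{AS}: active-set identification. \textbf{MSS}: mean-squared smoothness. The highlighted rows are proved here.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.35}
\resizebox{\textwidth}{!}{\begin{tabular}{|c|c|c|c|c|}
\hline
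\bf ALGORITHM&\bf NOISE&\bf REQUIRES&\bf UL GRADIENTS&\bf LL SOLVES\\ \hline\hline
Perturbed Inexact GD \cite{kornowski2024}&None&Multipliers&\multicolumn{2}{c|}{$\Ot(\delta^{-1}\epsilon^{-4})$}\\ \hline
DS-BLO \cite{dsblo}&UL&LICQ, AS, Hessians&\multicolumn{2}{c|}{$\Ot(\delta^{-1}\epsilon^{-4})$}\\ \hline
F2CSA \cite{phan}&UL, LL&LICQ&\multicolumn{2}{c|}{$\Ot(\delta^{-1}\epsilon^{-5})$}\\ \hline
FFOLayer \cite{ffo}&None&LICQ, AS&\multicolumn{2}{c|}{$\Ot(\delta^{-1}\epsilon^{-3})$}\\ \hline
Online-to-nonconvex \cite{cutkosky}&In $\nabla F$&Unbiased oracle for $\nabla F$&\multicolumn{2}{c|}{$\Oh(\delta^{-1}\epsilon^{-3})$}\\ \hline
\rowcolor{LightCyan}Theorem \ref{thm:main}, Option I&UL&--&$\Oh(\min\{\epsilon^{-4},\delta^{-1}\epsilon^{-3}\})$&$\Oh(\delta^{-1}\epsilon^{-3})$\\ \hline
\rowcolor{LightCyan}Theorem \ref{thm:main}, Option I&None&--&$\Oh(\min\{\epsilon^{-2},\delta^{-1/3}\epsilon^{-5/3}\})$&$\Oh(\delta^{-1}\epsilon^{-3})$\\ \hline
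\rowcolor{LightCyan}Theorem \ref{thm:main}, Option II&UL&MSS&$\Oh(\epsilon^{-3})$&$\Oh(\delta^{-1}\epsilon^{-3})$\\ \hline
\rowcolor{LightCyan}Theorem \ref{thm:model}$^{1}$&UL&Hessians&$\Oh(\epsilon^{-4})$&$\Oh(d_u^{1/4}\delta^{-1/2}\epsilon^{-3/2})$\\ \hline
\rowcolor{LightCyan}Lower bound, Theorem \ref{thm:lower}&UL&--&$\Omega(\min\{\epsilon^{-4},\delta^{-1}\epsilon^{-3}\})$&Any number\\ \hline
\end{tabular}}
\begin{flushleft}\footnotesize
The highlighted rows take $\delta\le1$. $^1$For $\delta=\Oh(\epsilon/\sqrt{d_u})$. This method also solves $\Oh(\delta^{-1}\epsilon^{-3})$ explicit convex quadratic programs, which require no access to $f$ or $g$.
\end{flushleft}
\end{table}

\medskip\noindent{\bf Contributions of this work.} Our guarantees concern the original function $F$.

$\bullet$ We propose \algo, a first-order sliding algorithm that uses $\Oh(\min\{\epsilon^{-4},\delta^{-1}\epsilon^{-3}\})$ UL samples (Theorem \ref{thm:main}). This saves a factor $\max\{1/\delta,1/\epsilon\}$ over \cite{dsblo}, and a factor $\epsilon/\delta$ over the optimal rate for Lipschitz functions when $\delta<\epsilon$. Under mean-squared smoothness, $\Oh(\epsilon^{-3})$ samples suffice for every $\delta$. Both bounds are optimal (Theorem \ref{thm:lower}).

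$\bullet$ For small $\delta$, the gain persists when every access to $g$ is charged too. With the second-order information used in \cite{dsblo}, the number of true LL solves grows only as $\delta^{-1/2}$ (Theorem \ref{thm:model}). For example, take $\delta=\epsilon^3$ and a fixed dimension. The total number of calls to $f$ and $g$ is then $\Oh(\epsilon^{-4})$, whereas the rates of \cite{dsblo} and \cite{cutkosky,ffo} are $\epsilon^{-7}$ and $\epsilon^{-6}$.

$\bullet$ One budget of $\Ot(\epsilon^{-4})$ samples serves all radii in a single run, whose iterates converge to an $\epsilon$-Clarke stationary point (Theorem \ref{thm:clarke}).

\medskip\noindent{\bf Comparison with the closest techniques.} For \emph{unconstrained} bilevel problems with smooth $F$, Zhang et al.\ \cite{zhang2026} keep a UL gradient estimate until the iterate has moved a distance of order $\epsilon$, and they determine the $\epsilon^{-4}$ UL-noise term up to logarithms. Our small-radius schedule applies the same idea to a nonsmooth $F$. Reuse alone is suboptimal for large radii, where we add a second, slower learner that corrects the reused estimate. Skipping one oracle while iterating on another is the principle of Lan's gradient sliding \cite{lan}.

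Our outer scheme builds on the online-to-nonconvex conversion \cite{cutkosky}, which \cite{kornowski2024} brought to bilevel problems. Random linear perturbations of the LL objective come from \cite{berthet,khanduri2023,dsblo}, and finite differences of tilted LL problems from \cite{domke,kornowski2024,ffo}. We combine the two by differencing along a chord of the perturbation ball, which removes the need for active sets. The variance reduction is that of \cite{sarah,spider}. The lower bound embeds the instance of Arjevani et al.\ \cite{arjevani}, rescaled as in \cite{cutkosky}.

\section{Smoothing the lower-level response}\label{sec:smoothing}
We write $\w=(\x,\y)$ and $\Phi(\x)\coloneqq(\x,\y^*(\x))$, so that $F=f\circ\Phi$. Norms are Euclidean, $\Ball_\delta(\x)$ is a closed ball, and $\Pi_s$ is the projection onto $\Ball_s(\mathbf 0)$. The initial point is $\x^1$.

\begin{assump}\label{ass:LL}
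The LL problem satisfies the following.
\begin{enumerate}[label=(\alph*),nosep]
\item $g$ is continuously differentiable and $\mu$-strongly convex in $\y$, and $\nabla_yg$ is $L_g$-Lipschitz in $(\x,\y)$.
\item $\Y(\mathbf0)$ is nonempty and $B=AC$ for some matrix $C$.
\end{enumerate}
\end{assump}

\begin{assump}\label{ass:UL}
The UL problem satisfies the following.
\begin{enumerate}[label=(\alph*),nosep]
\item $\|\nabla f\|\le G$, $\nabla f$ is $L$-Lipschitz, and $F(\x^1)-\inf F\le\Delta$.
\item For a fresh sample $\xi$, the oracle returns a vector $\nabla\widetilde f(\w;\xi)$ with mean $\nabla f(\w)$ and $\E\|\nabla\widetilde f(\w;\xi)-\nabla f(\w)\|^2\le\sigma^2$. It need not be a gradient field in $\w$.
\end{enumerate}
\end{assump}

Assumption \ref{ass:LL}(b) holds for feasible uncoupled constraints and whenever $A$ has full row rank. The next lemma shows that it also follows from Assumptions 1(b) and 3(a) of \cite{dsblo}. Our setting thus contains that of \cite{dsblo}. The results of this section are proved in Appendix \ref{app:smoothing}.

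\begin{lem}\label{lem:translate}
If $\Y(\x)$ is nonempty and bounded for every $\x\in\R^{d_u}$, then $B=AC$ for some $C$.
\end{lem}

The substitution $\ub=\y+C\x$ makes the feasible set independent of $\x$. Put $\widehat g(\x,\ub)\coloneqq g(\x,\ub-C\x)$. Let $\ell$ be a Lipschitz constant of $\nabla_u\widehat g$ in $\x$; one may always take $\ell=L_g\sqrt{1+\|C\|^2}$. Define
\begin{equation}\label{eq:tilted}
\ub_\qb(\x)\coloneqq\argmin_{\ub:\,A\ub\le\bb}\ \widehat g(\x,\ub)+\qb^\top\ub,
\qquad \kappa\coloneqq\sqrt{1+\|C\|^2}+\ell/\mu .
\end{equation}
Then $\Phi(\x)=(\x,\ub_{\mathbf0}(\x)-C\x)$.

\begin{lem}\label{lem:lipschitz}
Under Assumption \ref{ass:LL}, $\ub_\qb(\x)$ is $(\ell/\mu)$-Lipschitz in $\x$ and $(1/\mu)$-Lipschitz in $\qb$, and $\nabla_x\widehat g$ is $\ell$-Lipschitz in $\ub$. In particular, $\Phi$ is $\kappa$-Lipschitz, and under Assumption \ref{ass:UL}, $F$ is $\kappa G$-Lipschitz.
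\end{lem}

\subsection{The stationarity measure}
\begin{defn}
Let $\partial F$ be the Clarke subdifferential \cite{clarke}. For $\delta\ge0$, set
\[
\partial_\delta F(\x)\coloneqq\operatorname{conv}\bigcup_{\z\in\Ball_\delta(\x)}\partial F(\z),\qquad \Gs_\delta(\x)\coloneqq\operatorname{dist}(\mathbf0,\partial_\delta F(\x)).
\]
A point $\x$ is \emph{$(\epsilon,\delta)$-Goldstein stationary} if $\Gs_\delta(\x)\le\epsilon$, and \emph{$\epsilon$-Clarke stationary} if $\Gs_0(\x)\le\epsilon$.
\end{defn}

For a Lipschitz function $\psi$ on $\R^{d_u}$, let $\psi_\rho(\z)\coloneqq\E\,\psi(\z+\rho\tb)$, where $\tb$ is uniform on the unit ball. The following standard facts (cf.\ \cite{goldstein,lin2022}) let us work with any function that is uniformly close to $F$.

\begin{lem}\label{lem:ball}
\begin{enumerate}[label=(\alph*),nosep]
\item $\psi_\rho$ is continuously differentiable and $\nabla\psi_\rho(\z)=\E\nabla\psi(\z+\rho\tb)$. If $|\psi|\le s$ on $\Ball_\rho(\z)$, then $\|\nabla\psi_\rho(\z)\|\le\sqrt{d_u}\,s/\rho$.
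\item For every $\x$ and $\delta>0$ there is a vector $\vb^*$ with $\|\vb^*\|\le1$ such that $\langle\nabla F_\rho(\z),\vb^*\rangle\le-\Gs_\delta(\x)$ whenever $\|\z-\x\|+\rho\le\delta$.
\end{enumerate}
\end{lem}

\subsection{Differentiability of the averaged response}
Let $\qb$ be uniform on $\Ball_\nu(\mathbf0)\subset\R^{d_\ell}$, and define the \emph{averaged response}
\[
\Pb(\x)\coloneqq\big(\x,\ \E_\qb[\ub_\qb(\x)]-C\x\big).
\]
Fix $\hb=(\hb_x,\hb_y)$. If $\hb_y\ne\mathbf0$, the line through $\qb$ in direction $\hb_y$ meets the ball in a chord. Its half-length and endpoints are
\[
\lambda=\sqrt{\nu^2-\|\qb_\perp\|^2},\qquad \qb^\pm=\qb_\perp\pm\lambda\,\hb_y/\|\hb_y\|,
\]
where $\qb_\perp$ is the component of $\qb$ orthogonal to $\hb_y$. If $\hb_y=\mathbf0$, the terms below that carry the factor $\|\hb_y\|$ are read as zero.

\begin{prop}\label{prop:chord}
Under Assumption \ref{ass:LL}, the map $\Pb$ is continuously differentiable and $\kappa$-Lipschitz, and $\|\Pb-\Phi\|\le\nu/\mu$. Its Jacobian satisfies
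\begin{equation}\label{eq:chord}
\nabla\Pb(\x)^\top\hb=\hb_x-C^\top\hb_y+\|\hb_y\|\;\E_\qb\bigg[\frac{\nabla_x\widehat g(\x,\ub_{\qb^+}(\x))-\nabla_x\widehat g(\x,\ub_{\qb^-}(\x))}{2\lambda}\bigg].
\end{equation}
\end{prop}
Identity \eqref{eq:chord} is exact, however often the active set changes along the chord.

\subsection{Approximate Jacobian products and properties}
Fix $\theta\in(0,1]$ and put $\lambda_0=\theta\nu/(2d_\ell)$. An \emph{LL solve} returns a point $\widehat\ub_\qb(\x)$ within distance $\theta\lambda_0/(2\mu)$ of $\ub_\qb(\x)$. The accelerated projected gradient method does this with $\Ot(\sqrt{L_g/\mu})$ gradients of $g$ and projections onto $\{A\ub\le\bb\}$. With a fresh $\qb$ at every call, define
\begin{align*}
\Jh(\x,\hb)&\coloneqq\hb_x-C^\top\hb_y+\|\hb_y\|\,\frac{\nabla_x\widehat g(\x,\widehat\ub_{\qb^+}(\x))-\nabla_x\widehat g(\x,\widehat\ub_{\qb^-}(\x))}{2\max\{\lambda,\lambda_0\}},\\
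\Ph(\x)&\coloneqq(\x,\widehat\ub_{\mathbf0}(\x)-C\x).
\end{align*}
These routines cost two LL solves and one LL solve, respectively. Neither uses $f$.

\begin{lem}[{\bf Size and bias}]\label{lem:oracle}
Under Assumption \ref{ass:LL}, we have $\|\Ph-\Phi\|\le\nu/\mu$, and for all $\x$ and $\hb$,
\begin{equation}\label{eq:oracle}
\|\Jh(\x,\hb)\|\le2\kappa\|\hb\|,\qquad\big\|\E\,\Jh(\x,\hb)-\nabla\Pb(\x)^\top\hb\big\|\le\theta\kappa\|\hb\|.
\end{equation}
\end{lem}

\section{A sliding algorithm for linearly constrained bilevel optimization (\algo)}\label{sec:algorithm}
Where it exists, the gradient of $F$ involves two factors. The Jacobian of $\Phi$ can jump, and we probe it at every step. The vector
\[
\db(\z)\coloneqq\nabla f(\Phi(\z))
\]
is $\kappa L$-Lipschitz, so it can be sampled much less often. The sample complexity is governed by the \emph{effective radius}
\[
r\coloneqq\max\Big\{\delta,\ \frac{\epsilon}{\kappa^2L}\Big\}.
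\]
Throughout this section we assume $\epsilon\le\kappa G$ and $r\epsilon\le\Delta$. This excludes only coarse accuracies: $\Gs_\delta(\x^1)\le\min\{\kappa G,\Delta/\delta\}$ always holds, and $\epsilon^2\le\kappa^2L\Delta$ can be enforced by increasing $L$.

Algorithm \ref{alg:main} runs $K$ epochs. An epoch consists of $m$ blocks of $n$ steps and travels a distance of at most $\delta/2$. Within block $j$, the estimate $\hb_j$ of $\db$ is frozen, and a fast learner $\vb_t$ chooses the direction of motion. After the block, a slow learner $\ab_j$ receives a correction $\cb_j$ for the error in $\hb_j$. The coupling term $\pb_t$ pulls the two learners together, which keeps the fast learner from following the noise frozen in $\hb_j$.

\begin{algorithm}[t]
\caption{Sliding Algorithm for Bilevel Optimization (\algo)}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf Input.} $\x^1$ and the parameters \eqref{eq:param1}--\eqref{eq:param3}. Set $\zb_0=\x^1$ and compute $\hh_0$ by the sampling rule.
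\For{epochs $i=1,\dots,K$}
\State Set $\x_0=\x^i$, $\vb_1=\mathbf0$, and $\ab_{(i-1)m+1}=\mathbf0$.
\For{blocks $j=(i-1)m+1,\dots,im$}
\State Set $\hb_j=\Pi_G(\hh_{j-1})$. Let $I_j$ be the next $n$ indices of $\{1,\dots,M\}$.
\For{$t\in I_j$}
\State\label{step:draw} Draw $s_t$ uniformly from $[0,1]$ and $\tb_t$ uniformly from the unit ball.
\State $\x_t=\x_{t-1}+D\vb_t$ and $\z_t=\x_{t-1}+s_tD\vb_t+\rho\tb_t$.
\State $\g_t=\Jh(\z_t,\hb_j)$ and $\pb_t=(\vb_t-\ab_j)/(4\eta n)$.
\State\label{step:fast} $\vb_{t+1}=\Pi_1\big(\vb_t-\eta(\g_t+\pb_t)\big)$.
\EndFor
\State Draw $\tau_j$ uniformly from $I_j$, set $\zb_j=\z_{\tau_j}$, and compute $\hh_j$ by the sampling rule.
\State $\cb_j=\Jh(\zb_j,\hh_j-\hb_j)$ and $\ab_{j+1}=\Pi_1\big(\ab_j-\eta(n\cb_j-\sum_{t\in I_j}\pb_t)\big)$.
\EndFor
\State $\x^{i+1}=\x_M$.
\EndFor
\State {\bf Output.} $\widehat\x$, drawn uniformly from $\x^1,\dots,\x^K$.
\end{algorithmic}
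\end{algorithm}

The algorithm has two options. We have not optimized the numerical constants. Set
\begin{gather}
\alpha=\frac{\epsilon}{600},\quad r_0=\frac{\alpha}{\kappa^2L},\quad R=\Big\lceil\frac{r_0}{\delta}\Big\rceil,\quad
m=\begin{cases}\big\lceil\min\{(\delta/r_0)^{2/3},\,\kappa^2G^2/\alpha^2\}\big\rceil&\text{(Option I)},\\ \lceil\delta/r_0\rceil&\text{(Option II)},\end{cases}\label{eq:param1}\\
n=\Big\lceil\frac{\kappa^2G^2}{m\alpha^2}\Big\rceil,\quad M=mn,\quad K=\Big\lceil\frac{4\Delta}{\delta\alpha}\Big\rceil,\quad\eta=\frac1{M\alpha},\quad\rho=\min\Big\{\frac{\delta}{2m},\frac{\Delta}{\kappa G}\Big\},\label{eq:param2}\\
D=\frac{\delta}{2M},\quad\omega=\alpha\min\Big\{\frac1{\kappa L},\frac{\rho}{\sqrt{d_u}\,G}\Big\},\quad\nu=\frac{\mu\omega}2,\quad\theta=\frac1{\sqrt M}.\label{eq:param3}
\end{gather}

\noindent{\bf Sampling rule.} If $R$ does not divide $j$, set $\hh_j=\hh_{j-1}$. Otherwise we call $j$ a \emph{refresh}, compute $\w_j=\Ph(\zb_j)$, and proceed as follows.
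\begin{itemize}[nosep]
\item {\bf Option I.} Let $\hh_j$ be the mean of $S=1+\lfloor\kappa^2\sigma^2/(m\alpha^2)\rfloor$ fresh samples at $\w_j$.
\item {\bf Option II.} Let $Q=1+\lfloor\kappa\sigma/\alpha\rfloor$. If $RQ$ divides $j$, let $\hh_j$ be the mean of $2Q^2$ fresh samples at $\w_j$. Otherwise, add to $\hh_{j-1}$ the mean of $72Q$ fresh differences $\nabla\widetilde f(\w_j;\xi)-\nabla\widetilde f(\w_{j-R};\xi)$.
\end{itemize}
\smallskip
Every statement about Option II, and none about Option I, uses the following assumption.

\begin{assump}[Mean-squared smoothness]\label{ass:mss}
One sample can be evaluated at two points, and $\E\|\nabla\widetilde f(\w;\xi)-\nabla\widetilde f(\w';\xi)\|^2\le L^2\|\w-\w'\|^2$ for all $\w,\w'$.
\end{assump}

\subsection{Convergence guarantees}
The analysis rests on two lemmas, proved in Appendix \ref{app:algorithm}. Their proofs use the LL routines only through the following property of each epoch $i$:
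\begin{equation}\label{eq:P}
\begin{gathered}
\Pb\text{ is }C^1\text{ and }\kappa\text{-Lipschitz},\qquad \Jh\text{ satisfies \eqref{eq:oracle}},\\
\|\Pb-\Phi\|\le\omega\ \text{ and }\ \|\Ph-\Phi\|\le\omega\ \text{ on }\Ball_\delta(\x^i).
\end{gathered}
\end{equation}
Proposition \ref{prop:chord} and Lemma \ref{lem:oracle} give \eqref{eq:P}, even with $\omega/2$ in place of $\omega$. The routines may be replaced at the start of any epoch, provided \eqref{eq:P} still holds.

Let $\db_j\coloneqq\db(\zb_j)$. Let $\mathcal H_j$ be the history just before the samples of block $j$ are drawn, so that it includes $\zb_j$ and, at a refresh, $\w_j$.

\begin{lem}[{\bf Tracking}]\label{lem:tracking}
Under Assumptions \ref{ass:LL} and \ref{ass:UL}, for both options and every $j\ge1$,
\[
\E\big\|\E[\hh_j\,|\,\mathcal H_j]-\db_j\big\|\le\frac{4\alpha}{\kappa},\qquad
\E\|\hb_j-\db_j\|^2\le\frac{36m\alpha^2}{\kappa^2},\qquad
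\E\|\hh_j-\hb_j\|^2\le\frac{100m\alpha^2}{\kappa^2}.
\]
\end{lem}

The frozen vector $\hb_j$ may thus be less accurate than $\alpha/\kappa$ by a factor of order $\sqrt m$. The next lemma shows that the slow learner removes this factor.

\begin{lem}[{\bf Descent in one epoch}]\label{lem:epoch}
Under Assumptions \ref{ass:LL} and \ref{ass:UL}, for both options and every $i$,
\[
\E\big[F_\rho(\x^{i+1})-F_\rho(\x^i)\big]\le-\frac\delta2\Big(\E\,\Gs_\delta(\x^i)-512\,\alpha\Big).
\]
\end{lem}

\begin{theorem}[Convergence of \algo]\label{thm:main}
Under Assumptions \ref{ass:LL} and \ref{ass:UL}, for every $\delta>0$, the output of Algorithm \ref{alg:main} satisfies $\E\,\Gs_\delta(\widehat\x)\le\epsilon$. Up to absolute constants, the number $N_{\rm UL}$ of UL samples and the number $N_{\rm LL}$ of LL solves are bounded as follows.
\begin{enumerate}[label=(\alph*)]
\item With Option I,
\[
N_{\rm UL}=\Oh\bigg(\frac{\Delta}{r\epsilon}\bigg[\frac{\kappa^2\sigma^2}{\epsilon^2}+\Big(\frac{\kappa^2Lr}{\epsilon}\Big)^{2/3}\bigg]\bigg),\qquad
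N_{\rm LL}=\Oh\Big(\frac{\kappa^2G^2\Delta}{\delta\epsilon^3}\Big).
\]
In particular, $N_{\rm UL}=\Oh(\kappa^4L\sigma^2\Delta\epsilon^{-4}+\kappa^2L\Delta\epsilon^{-2})$ uniformly in $\delta$.
\item With Option II, under Assumption \ref{ass:mss},
\[
N_{\rm UL}=\Oh\Big(\frac{\kappa^3L\sigma\Delta}{\epsilon^3}+\frac{\kappa^2(L\Delta+\sigma^2)}{\epsilon^2}\Big),\qquad
N_{\rm LL}=\Oh\Big(\frac{\kappa^2G^2\Delta}{\delta\epsilon^3}+\frac{\kappa^2L\Delta}{\epsilon^2}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $F_\rho\ge\inf F$ and $F_\rho(\x^1)\le F(\x^1)+\kappa G\rho\le\inf F+2\Delta$. Summing Lemma \ref{lem:epoch} over the epochs gives
\[
\E\,\Gs_\delta(\widehat\x)=\frac1K\sum_{i=1}^K\E\,\Gs_\delta(\x^i)\le\frac{4\Delta}{\delta K}+512\alpha\le513\alpha\le\epsilon .
\]
Since $r\epsilon\le\Delta$, we have $K=\Oh(\Delta/(\delta\epsilon))$. An epoch uses at most $2M+3m\le5M$ LL solves, and $M\le\kappa^2G^2/\alpha^2+m$. The two choices of $m$ give the two bounds on $N_{\rm LL}$.

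The number of refreshes is at most $N_0\coloneqq1+Km/R$. Consider Option I, and note that $\max\{\delta,r_0\}=\Theta(r)$. If $\delta\le r_0$, then $m=1$ and
\[
N_{\rm UL}\le SN_0\le\Big(1+\frac{\kappa^2\sigma^2}{\alpha^2}\Big)\Big(1+\frac{K\delta}{r_0}\Big).
\]
If $\delta>r_0$, then $R=1$ and $m\le2(\delta/r_0)^{2/3}$, and $N_{\rm UL}\le2KmS\le2K(m+\kappa^2\sigma^2/\alpha^2)$. Both cases give (a).

For Option II we have $m/R\le2\delta/r_0$, so $N_0=\Oh(\kappa^2L\Delta/\epsilon^2)$. Then $N_{\rm UL}\le2Q^2(1+N_0/Q)+144QN_0$, which gives (b).
\end{proof}

The dimensions enter Theorem \ref{thm:main} only through the accuracy of the LL solves. That accuracy is inverse polynomial in the parameters, and every query point lies within $K\delta$ of $\x^1$. The dimensions therefore affect the number of gradients of $g$ only logarithmically. The theorem uses none of the LICQ, Lipschitz-Hessian and active-set assumptions of \cite{dsblo}. It also avoids the further assumption made there to pass from the perturbed objective to $F$.

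\subsection{Counting the calls to both objectives}
We next reduce the number of accesses to $g$. We use second derivatives under the following assumption, which is implied by Assumption 2(d),(e) of \cite{dsblo}.

\begin{assump}\label{ass:hessian}
The map $\w\mapsto\nabla_yg(\w)$ has an $H$-Lipschitz Jacobian, where $H>0$.
\end{assump}

At an \emph{anchor} $\w^\circ=(\x^\circ,\y^\circ)$, define the quadratic model
\[
g^\circ(\x,\y)\coloneqq\Big\langle\nabla_yg(\w^\circ)+\nabla^2_{yx}g(\w^\circ)(\x-\x^\circ)+\tfrac12\nabla^2_{yy}g(\w^\circ)(\y-\y^\circ),\ \y-\y^\circ\Big\rangle,
\]
so that $\nabla_yg^\circ$ is the linearization of $\nabla_yg$ at $\w^\circ$. We minimize $g^\circ$ under \emph{all} the constraints in \eqref{eq:problem}. The resulting response approximates $\y^*$ to second order, even across changes of the active set. Put
\[
\Lambda\coloneqq\frac{\sqrt{d_u}\,\kappa^2GH}{\mu},\qquad r_g\coloneqq\sqrt{\frac{\alpha\delta}{8\Lambda}}.
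\]

\begin{theorem}[Calls to both objectives]\label{thm:model}
Let Assumptions \ref{ass:LL}, \ref{ass:UL} and \ref{ass:hessian} hold, and let $\delta\le\min\{r_0,\Delta/(\kappa G),\alpha/(8\Lambda)\}$. Modify Algorithm \ref{alg:main} as follows. At the first epoch, and then every $\lfloor r_g/\delta\rfloor$ epochs, set $\x^\circ=\x^i$ and compute $\y^\circ$ with $\|\y^\circ-\y^*(\x^\circ)\|\le\kappa r_g$. Build $\Jh$ and $\Ph$ from the current model $g^\circ$ in place of $g$.

Then $\E\,\Gs_\delta(\widehat\x)\le\epsilon$, and $N_{\rm UL}$ is as in Theorem \ref{thm:main}. The number of LL solves for $g$, and of evaluations of its second derivatives, is
\[
\Oh\Big(1+\frac{\Delta\sqrt\Lambda}{\delta^{1/2}\epsilon^{3/2}}\Big).
\]
The other $\Oh(\kappa^2G^2\Delta\delta^{-1}\epsilon^{-3})$ solves are strongly convex quadratic programs with explicit data.
\end{theorem}

A larger radius can be replaced by the largest admissible one, because $\Gs_\delta$ is nonincreasing in $\delta$. With problem constants suppressed, the total number of calls to $f$ and $g$ is therefore
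\[
\Oh(\epsilon^{-4})+\Ot\big(d_u^{1/4}\delta^{-1/2}\epsilon^{-3/2}+d_u^{1/2}\epsilon^{-2}\big)\qquad\text{for every }\delta>0 .
\]

\subsection{Clarke stationarity from finitely many samples}
Since the sample bound does not involve $\delta$, we can let the radius tend to zero during a single run. Algorithm \ref{alg:anytime} keeps only the fast learner. It accepts an epoch when the frozen objective decreases, and otherwise halves the radius, in the manner of gradient sampling \cite{blo}.

\begin{algorithm}[t]
\caption{\algo\ with a vanishing radius}\label{alg:anytime}
\begin{algorithmic}[1]
\State {\bf Input.} $\x=\x^1$, $p\in(0,1)$, $\alpha$ and $r_0$ from \eqref{eq:param1}, $\delta=r_0$, and $K_0=\lceil\Delta/(\alpha r_0)\rceil$.
\For{$i=1,2,\dots$}
\State Set $M=\lceil32\kappa^2G^2\alpha^{-2}\ln(4i^2/p)\rceil$, $\eta=1/(\kappa G\sqrt M)$, $\rho=\alpha\delta/(2\kappa G)$, and use \eqref{eq:param3}.
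\If{$i=1$ or $\|\x-\x^\circ\|>r_0$}
\State Halt if $K_0$ estimates have already been made. Otherwise set $\x^\circ=\x$.
\State\label{step:robust} Estimate $\nabla f(\Ph(\x))$ by $\hh$, to accuracy $\alpha/\kappa$ with probability at least $1-p/(2K_0)$.
\State Set $\hb=\Pi_G(\hh)$.
\EndIf
\State From $\x_0=\x$, $\vb_1=\mathbf0$, run Steps \ref{step:draw}--\ref{step:fast} of Algorithm \ref{alg:main} $M$ times with $\hb_j=\hb$, $\pb_t=\mathbf0$.
\If{$\langle\hb,\Ph(\x_M)-\Ph(\x)\rangle\le-4\alpha\delta$}
\State Accept: $\x\gets\x_M$.
\Else
\State Report $(\x,\delta)$ and set $\delta\gets\delta/2$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[All radii from one sample budget]\label{thm:clarke}
Under Assumptions \ref{ass:LL} and \ref{ass:UL}, Algorithm \ref{alg:anytime} can be implemented with
\[
\Oh\bigg(\frac{\kappa^2L\Delta}{\epsilon^2}\Big(1+\frac{\kappa^2\sigma^2}{\epsilon^2}\Big)\ln\frac{2K_0}{p}\bigg)
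\]
UL samples over its entire run. With probability at least $1-p$, it never halts and the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item For every $\delta\in\{r_0,r_0/2,r_0/4,\dots\}$, it reports an $(\epsilon,\delta)$-Goldstein stationary point within $\Ot(\kappa^2G^2\Delta\delta^{-1}\epsilon^{-3})$ LL solves.
\item The iterates converge to an $\epsilon$-Clarke stationary point of $F$.
\end{enumerate}
\end{theorem}

The point in (b) is a limit. It is determined by finitely many samples, but we do not claim to reach it with finitely many LL solves. Theorems \ref{thm:model} and \ref{thm:clarke} are proved in Appendix \ref{app:algorithm}.

\section{Optimality of the sample complexity}\label{sec:lower}
For the lower bound, an algorithm may be randomized, knows the whole LL problem, and has unlimited computation. It may evaluate each sample at two points simultaneously.

\begin{theorem}[Lower bound]\label{thm:lower}
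There is an absolute constant $c>0$ with the following property. Let $\kappa\ge2$, $L,\Delta,\epsilon>0$, $\sigma,\delta\ge0$ and $G\ge\sqrt{L\Delta}$, and suppose $r\epsilon\le c\Delta$. Suppose an algorithm draws at most $N$ UL samples and achieves $\E\,\Gs_\delta(\widehat\x)\le\epsilon$ on all instances, of all dimensions, that satisfy Assumptions \ref{ass:LL} and \ref{ass:UL} with these constants. Then
\[
N\ge c\,\frac{\Delta}{r\epsilon}\Big(1+\frac{\kappa^2\sigma^2}{\epsilon^2}\Big).
\]
For instances that also satisfy Assumption \ref{ass:mss}, the same statement holds with $r$ replaced throughout by $\max\{r,\sigma/(\kappa L)\}$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Its instances have a quadratic LL objective and a compact, strictly feasible constraint set that satisfies LICQ. The stronger LL assumptions of \cite{dsblo} therefore do not lower the complexity.

In the range of Theorem \ref{thm:lower}, Option I is optimal in all parameters, up to an absolute constant, when $\delta\le\epsilon/(\kappa^2L)$. It is also optimal for larger $\delta$ whenever $\kappa\sigma/\epsilon\ge(\kappa^2L\delta/\epsilon)^{1/3}$. Option II is optimal when $\delta\le\sigma/(\kappa L)$.

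Now fix the problem constants, with $\sigma>0$ and $\kappa\ge2$. If $G<\sqrt{L\Delta}$, apply the lower bound with the smaller gap $G^2/L$. For all small $\epsilon$, uniformly in $0<\delta\le1$, the minimax number of UL samples is then
\[
\Theta\big(\min\{\epsilon^{-4},\delta^{-1}\epsilon^{-3}\}\big)\ \text{ in general},\qquad\Theta(\epsilon^{-3})\ \text{ under Assumption \ref{ass:mss}}.
\]
For $\delta=0$, run Algorithm \ref{alg:anytime} with $p=\epsilon/(2\kappa G)$, and output the limit if it exists and $\x^1$ otherwise. This gives $\E\,\Gs_0\le2\epsilon$, so Theorem \ref{thm:clarke} is optimal up to its logarithm.

\section{Conclusion}
We determined the UL sample complexity of problem \eqref{eq:problem}. It equals the rate for general Lipschitz functions when $\delta\ge\epsilon$, and the rate for smooth functions at all smaller radii. With second-order information, the number of accesses to the LL objective also grows more slowly than $1/\delta$. We do not know whether our bounds on the number of LL solves are optimal, or whether the noiseless term $\delta^{-1/3}\epsilon^{-5/3}$ is optimal for $\delta\gg\epsilon$. Noise in $g$ and couplings that violate Assumption \ref{ass:LL}(b) are not covered by our analysis.

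\begin{thebibliography}{99}\small
\bibitem{franceschi} L. Franceschi, P. Frasconi, S. Salzo, R. Grazzi, and M. Pontil, ``Bilevel programming for hyperparameter optimization and meta-learning,'' \emph{ICML}, 2018.
\bibitem{dsblo} P. Khanduri, I. Tsaknakis, Y. Zhang, S. Liu, and M. Hong, ``A doubly stochastically perturbed algorithm for linearly constrained bilevel optimization,'' arXiv:2504.04545, 2025.
\bibitem{ffo} Z. Zhao, K.-C. Mo, S.-H. Ho, B. Amos, and K. Wang, ``A fully first-order layer for differentiable optimization,'' \emph{ICML}, 2026; arXiv:2512.02494.
\bibitem{goldstein} A. A. Goldstein, ``Optimization of Lipschitz continuous functions,'' \emph{Math. Program.}, vol. 13, 1977.
\bibitem{zhang2020} J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, ``Complexity of finding stationary points of nonconvex nonsmooth functions,'' \emph{ICML}, 2020.
\bibitem{kornowski2024} G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, and S. Sra, ``First-order methods for linearly constrained bilevel optimization,'' \emph{NeurIPS}, 2024.
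\bibitem{phan} C. Phan and K. Wang, ``Bridging constraints and stochasticity: A fully first-order method for stochastic bilevel optimization with linear constraints,'' arXiv:2511.09845, 2025.
\bibitem{hong2026} T. Hong and P. Grigas, ``A barrier-metric first-order method for linearly constrained bilevel optimization,'' arXiv:2605.11476, 2026.
\bibitem{fischer} M. Fischer and D. Paccagnan, ``Black-box followers, white-box leaders: Partial zeroth-order methods for MPECs,'' arXiv:2605.16685, 2026.
\bibitem{bizol} Z. Jiang and S. Bolognani, ``Bi-ZOL: Bilevel zeroth-order learning with nonsmooth responses,'' arXiv:2609.08021, 2026.
\bibitem{cutkosky} A. Cutkosky, H. Mehta, and F. Orabona, ``Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion,'' \emph{ICML}, 2023.
\bibitem{kornowski2026} G. Kornowski, ``The complexity of finding stationary points in nonsmooth nonconvex optimization,'' arXiv:2609.17780, 2026.
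\bibitem{zhang2026} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, ``Closing the accuracy gap in stochastic first-order bilevel optimization,'' arXiv:2610.03633, 2026.
\bibitem{lan} G. Lan, ``Gradient sliding for composite optimization,'' \emph{Math. Program.}, vol. 159, 2016.
\bibitem{berthet} Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach, ``Learning with differentiable perturbed optimizers,'' \emph{NeurIPS}, 2020.
\bibitem{khanduri2023} P. Khanduri, I. Tsaknakis, Y. Zhang, J. Liu, S. Liu, J. Zhang, and M. Hong, ``Linearly constrained bilevel optimization: A smoothed implicit gradient approach,'' \emph{ICML}, 2023.
\bibitem{domke} J. Domke, ``Implicit differentiation by perturbation,'' \emph{NeurIPS}, 2010.
\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v{c}, ``SARAH: A novel method for machine learning problems using stochastic recursive gradient,'' \emph{ICML}, 2017.
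\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' \emph{NeurIPS}, 2018.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol. 199, pp. 165--214, 2023. Numbering follows arXiv:1912.02365.
\bibitem{clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.
\bibitem{lin2022} T. Lin, Z. Zheng, and M. I. Jordan, ``Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization,'' \emph{NeurIPS}, 2022.
\bibitem{blo} J. V. Burke, A. S. Lewis, and M. L. Overton, ``A robust gradient sampling algorithm for nonsmooth, nonconvex optimization,'' \emph{SIAM J. Optim.}, vol. 15, 2005.
\bibitem{ny} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
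\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Proofs of Section \ref{sec:smoothing}}\label{app:smoothing}

\begin{proof}[Proof of Lemma \ref{lem:translate}]
Since $\Y(\mathbf0)$ is nonempty and bounded, $A\y\le\mathbf0$ implies $\y=\mathbf0$. Stiemke's theorem of the alternative then gives a strictly positive vector $\pb$ with $A^\top\pb=\mathbf0$.

Take any $\pb'\ge\mathbf0$ in $\ker A^\top$. Multiplying the constraints by $\pb'$ and using feasibility gives $\pb'^\top B\x\le\pb'^\top\bb$ for every $\x$, so $B^\top\pb'=\mathbf0$. For $\eb\in\ker A^\top$ and small $s>0$, this applies to both $\pb$ and $\pb+s\eb$. Hence $B^\top\eb=\mathbf0$. Thus $\ker A^\top\subseteq\ker B^\top$, which means that the range of $B$ lies in the range of $A$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lipschitz}]
Let $\ub_1,\ub_2$ minimize differentiable $\mu$-strongly convex functions $\psi_1,\psi_2$ over the same closed convex set. Strong convexity and the two optimality conditions give
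\[
\mu\|\ub_2-\ub_1\|^2\le\langle\nabla\psi_1(\ub_2)-\nabla\psi_1(\ub_1),\ub_2-\ub_1\rangle\le\langle\nabla\psi_1(\ub_2)-\nabla\psi_2(\ub_2),\ub_2-\ub_1\rangle .
\]
Therefore
\begin{equation}\label{eq:stability}
\|\ub_2-\ub_1\|\le\mu^{-1}\|\nabla\psi_1(\ub_2)-\nabla\psi_2(\ub_2)\|.
\end{equation}
This gives both bounds for $\ub_\qb(\x)$, and those for $\Phi$ and $F$ follow. Finally, the function
\[
\x\mapsto\widehat g(\x,\ub)-\widehat g(\x,\ub')=\int_0^1\langle\nabla_u\widehat g(\x,\ub'+s(\ub-\ub')),\ub-\ub'\rangle\,ds
\]
is $\ell\|\ub-\ub'\|$-Lipschitz, so its gradient has at most this norm.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ball}]
(a) The gradient of $\psi$ exists almost everywhere and is bounded. Dominated convergence gives the formula for $\nabla\psi_\rho$, which is continuous in $\z$. By the divergence theorem, $\nabla\psi_\rho(\z)=(d_u/\rho)\E[\psi(\z+\rho\eb)\eb]$ with $\eb$ uniform on the unit sphere. The bound follows because $\E|\langle\eb,\vb\rangle|\le d_u^{-1/2}$ for every unit vector $\vb$.

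(b) Let $\g^*$ be the element of least norm in the compact convex set $\partial_\delta F(\x)$. Put $\vb^*=-\g^*/\|\g^*\|$, or $\vb^*=\mathbf0$ if $\g^*=\mathbf0$. Then $\langle\g,\vb^*\rangle\le-\Gs_\delta(\x)$ for all $\g\in\partial_\delta F(\x)$. By (a), $\nabla F_\rho(\z)$ is an average of elements of this set.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:chord}]
The Lipschitz constant and the distance to $\Phi$ follow from Lemma \ref{lem:lipschitz}. Let $V(\x,\qb)$ be the optimal value in \eqref{eq:tilted}. The minimizer is unique and continuous, so Danskin's theorem applies locally. It shows that $V$ is $C^1$, with
\[
\nabla_qV(\x,\qb)=\ub_\qb(\x),\qquad\nabla_xV(\x,\qb)=\nabla_x\widehat g(\x,\ub_\qb(\x)).
\]
Let $\hb_y\neq\mathbf0$. Given $\qb_\perp$, the point $\qb$ is uniform on $[\qb^-,\qb^+]$, and $\lambda>0$ almost surely. Integrating $\nabla_qV$ along this chord gives
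\[
\hb_y^\top\E_\qb[\ub_\qb(\x)]=\|\hb_y\|\,\E_\qb\Big[\frac{V(\x,\qb^+)-V(\x,\qb^-)}{2\lambda}\Big].
\]
The $\x$-gradient of the quotient is continuous in $\x$. By Lemma \ref{lem:lipschitz}, its norm is at most $(\ell/\mu)\|\qb^+-\qb^-\|/(2\lambda)=\ell/\mu$. By dominated convergence we may differentiate under the expectation, and the result is continuous. Since $\hb_y$ is arbitrary, $\Pb$ is $C^1$ and \eqref{eq:chord} holds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
The first claim holds because $\theta\lambda_0/(2\mu)\le\nu/\mu$. With exact LL solutions, $\Jh(\x,\hb)$ would have norm at most $(\sqrt{1+\|C\|^2}+\ell/\mu)\|\hb\|=\kappa\|\hb\|$. The two inexact solves change it by at most
\[
\|\hb_y\|\cdot\frac{2\ell\cdot\theta\lambda_0/(2\mu)}{2\lambda_0}\le\frac\theta2\kappa\|\hb\|.
\]
This proves the norm bound. Replacing $\lambda$ by $\max\{\lambda,\lambda_0\}$ in the denominator of \eqref{eq:chord} matters only when $\lambda<\lambda_0$, and then changes the random term by at most $\kappa\|\hb\|$. Since $\lambda\ge\nu-\|\qb\|$,
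\[
\mathbb P(\lambda<\lambda_0)\le1-(1-\lambda_0/\nu)^{d_\ell}\le d_\ell\lambda_0/\nu=\theta/2 .
\]
Adding the two errors proves the bias bound.
\end{proof}

\subsection{Proofs of Section \ref{sec:algorithm}}\label{app:algorithm}
In epoch $i$, the polygonal path $\x_0,\dots,\x_M$ has length at most $MD=\delta/2$, and $\rho\le\delta/2$. Every ball of radius $\rho$ centered on this path therefore lies in $\Ball_\delta(\x^i)$, where \eqref{eq:P} applies.

\subsubsection{Proof of Lemma \ref{lem:tracking}}
\begin{proof}
Write $\|X\|_2=(\E\|X\|^2)^{1/2}$ and $\gamma=\alpha/\kappa$. Then $\kappa Lr_0=\gamma$ and $L\omega\le\gamma$.

\emph{Drift.} The path of one block has length at most $\delta/(2m)$, and $\zb_j$ lies within $\rho\le\delta/(2m)$ of the path of block $j$. For $0\le j'<j$, it follows that
\begin{equation}\label{eq:drift}
\|\zb_j-\zb_{j'}\|\le(j-j'+3)\frac{\delta}{2m}\le\frac{2(j-j')\delta}{m},\qquad
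\|\db_j-\db_{j'}\|\le2\gamma\,\frac{(j-j')\delta}{mr_0}.
\end{equation}
We claim that $\|\db_j-\db_{j-1}\|\le2\sqrt m\,\gamma$. If $m^{3/2}\ge\delta/r_0$, this follows from \eqref{eq:drift}. Otherwise \eqref{eq:param1} forces $m\ge G^2/\gamma^2$, and the claim follows from $\|\db_j-\db_{j-1}\|\le2G$.

\emph{Noise at a refresh.} Let $j$ be a refresh. In Option I, $\|\hh_j-\nabla f(\w_j)\|_2\le\sigma/\sqrt S\le\sqrt m\,\gamma$. In Option II we have $R\delta/m\le2r_0$. For $j\geq R$, \eqref{eq:P} and \eqref{eq:drift} then give
\[
L\|\w_j-\w_{j-R}\|\le4\kappa Lr_0+2L\omega\le6\gamma .
\]
The error $\hh_j-\nabla f(\w_j)$ is the error of the last large batch plus fewer than $Q$ further martingale differences. By Assumption \ref{ass:mss} and $Q\ge\sigma/\gamma$,
\[
\|\hh_j-\nabla f(\w_j)\|_2^2\le\frac{\sigma^2}{2Q^2}+Q\cdot\frac{36\gamma^2}{72Q}\le\gamma^2 .
\]

\emph{Second moments.} For any $j\ge0$, let $j'\le j$ be the latest refresh. Then $\hh_j=\hh_{j'}$ and $j-j'\le R-1\le r_0/\delta$, so $\|\db_j-\db_{j'}\|\le2\gamma$. Also $\|\nabla f(\w_{j'})-\db_{j'}\|\le L\omega\le\gamma$. Hence
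\begin{equation}\label{eq:track}
\|\hh_j-\db_j\|_2\le\|\hh_{j'}-\nabla f(\w_{j'})\|_2+3\gamma\le4\sqrt m\,\gamma .
\end{equation}
The map $\Pi_G$ is nonexpansive and fixes $\db_j$. For $j\ge1$ we obtain
\[
\|\hb_j-\db_j\|_2\le\|\hh_{j-1}-\db_{j-1}\|_2+2\sqrt m\,\gamma\le6\sqrt m\,\gamma .
\]
Together with \eqref{eq:track}, this gives $\|\hh_j-\hb_j\|_2\le10\sqrt m\,\gamma$.

\emph{Bias.} In Option II, and in Option I with $m=1$, the middle expression of \eqref{eq:track} is at most $4\gamma$, and Jensen's inequality gives the claim. In Option I with $m>1$, we have $\delta>r_0$ and $R=1$. Every block is then a refresh, so $\E[\hh_j\,|\,\mathcal H_j]=\nabla f(\w_j)$, which is within $\gamma$ of $\db_j$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:epoch}}
\begin{proof}
Fix epoch $i$. Sums over $t$ run over its $M$ steps, and sums over $j$ run over its $m$ blocks. Let $\vb^*$ be given by Lemma \ref{lem:ball}(b) at $\x^i$; it is determined before the epoch starts. Define
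\[
\phi\coloneqq f\circ\Pb,\qquad J_t\coloneqq\nabla\Pb(\z_t),\qquad\eb_t\coloneqq J_t^\top(\db(\z_t)-\hb_j)\quad(t\in I_j).
\]
The vector $\eb_t$ is the part of the gradient that the fast learner does not see.

\emph{Step 1: a pathwise bound.} We have $\sum_t\langle\g_t+\eb_t,\vb_t-\vb^*\rangle=T_1+T_2+T_3+T_4$, where
\begin{align*}
T_1&=\sum_t\langle\g_t+\pb_t,\vb_t-\vb^*\rangle,&
T_2&=\sum_j\Big\langle n\cb_j-\sum_{t\in I_j}\pb_t,\ \ab_j-\vb^*\Big\rangle,\\
T_3&=\sum_j\sum_{t\in I_j}\langle\eb_t-\pb_t,\vb_t-\ab_j\rangle,&
T_4&=\sum_j\Big\langle\sum_{t\in I_j}\eb_t-n\cb_j,\ \ab_j-\vb^*\Big\rangle .
\end{align*}
An update $\vb^+=\Pi_1(\vb-\eta\g)$ satisfies
\begin{equation}\label{eq:ogd}
\langle\g,\vb-\vb^*\rangle\le\frac{\|\vb-\vb^*\|^2-\|\vb^+-\vb^*\|^2}{2\eta}+\frac\eta2\|\g\|^2 .
\end{equation}
Both learners start at $\mathbf0$. Summing \eqref{eq:ogd} and applying the Cauchy--Schwarz inequality gives
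\[
T_1\le\frac1{2\eta}+\eta\sum_t\big(\|\g_t\|^2+\|\pb_t\|^2\big),\qquad
T_2\le\frac1{2\eta}+\eta n^2\sum_j\|\cb_j\|^2+\eta n\sum_t\|\pb_t\|^2 .
\]
Since $\vb_t-\ab_j=4\eta n\,\pb_t$, we also have
\[
T_3=4\eta n\sum_t\big(\langle\eb_t,\pb_t\rangle-\|\pb_t\|^2\big)\le2\eta n\sum_t\big(\|\eb_t\|^2-\|\pb_t\|^2\big).
\]
The total coefficient of $\sum_t\|\pb_t\|^2$ is $\eta(1+n-2n)\le0$. Therefore
\begin{equation}\label{eq:pathwise}
T_1+T_2+T_3\le\frac1\eta+\eta\sum_t\|\g_t\|^2+\eta n^2\sum_j\|\cb_j\|^2+2\eta n\sum_t\|\eb_t\|^2 .
\end{equation}

\emph{Step 2: expectations.} By \eqref{eq:oracle} and Lemma \ref{lem:tracking}, $\|\g_t\|^2\le4\kappa^2G^2\le4M\alpha^2$ and $\E\|\cb_j\|^2\le400m\alpha^2$. The index $\tau_j$ is uniform and is drawn after the steps of block $j$, so
\[
\frac1n\sum_{t\in I_j}\E\|\eb_t\|^2=\E\|\eb_{\tau_j}\|^2\le\kappa^2\,\E\|\db_j-\hb_j\|^2\le36m\alpha^2 .
\]
Substituting these bounds and $\eta=1/(M\alpha)$ into \eqref{eq:pathwise} yields
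\[
\E[T_1+T_2+T_3]\le(1+4+400+72)M\alpha=477M\alpha .
\]
The vector $\ab_j-\vb^*$ is determined before block $j$ and has norm at most $2$. Hence
\begin{align*}
\E\,T_4&\overset{(a)}{=}n\sum_j\E\langle\eb_{\tau_j}-\cb_j,\ab_j-\vb^*\rangle\\
&\overset{(b)}{\le}n\sum_j\Big(\E\langle J_{\tau_j}^\top(\db_j-\hh_j),\ab_j-\vb^*\rangle+2\theta\kappa\,\E\|\hh_j-\hb_j\|\Big)\\
&\overset{(c)}{\le}M\big(8\alpha+20\,\theta\sqrt m\,\alpha\big)\le28M\alpha .
\end{align*}
Here $(a)$ averages over $\tau_j$. Step $(b)$ applies \eqref{eq:oracle} conditionally on $\mathcal H_j$ and $\hh_j$. Step $(c)$ conditions the first term on $\mathcal H_j$ and uses Lemma \ref{lem:tracking}.

Next,
\[
\nabla\phi(\z_t)-\g_t-\eb_t=J_t^\top\big(\nabla f(\Pb(\z_t))-\db(\z_t)\big)+\big(J_t^\top\hb_j-\g_t\big).
\]
The first term has norm at most $\kappa L\omega\le\alpha$. Given the history up to $\z_t$, the mean of the second has norm at most $\theta\kappa G\le\alpha$. That history determines $\vb_t-\vb^*$, whose norm is at most $2$. Altogether,
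\begin{equation}\label{eq:regret}
\E\sum_t\langle\nabla\phi(\z_t),\vb_t-\vb^*\rangle\le(477+28+4)M\alpha=509M\alpha .
\end{equation}

\emph{Step 3: descent.} The vector $\vb_t$ is determined before $s_t$ and $\tb_t$ are drawn. Averaging over these two variables and using the fundamental theorem of calculus gives
\[
D\,\E\langle\nabla\phi(\z_t),\vb_t\rangle=\E[\phi_\rho(\x_t)-\phi_\rho(\x_{t-1})].
\]
On $\Ball_\delta(\x^i)$ we have $|\phi-F|\le G\omega\le\alpha\rho/\sqrt{d_u}$. Lemma \ref{lem:ball}(a), applied to $\phi-F$, and Lemma \ref{lem:ball}(b) give
\[
\E\langle\nabla\phi(\z_t),\vb^*\rangle=\E\langle\nabla\phi_\rho(\x_{t-1}+s_tD\vb_t),\vb^*\rangle\le-\E\,\Gs_\delta(\x^i)+\alpha .
\]
Combining these two relations with \eqref{eq:regret} and $MD=\delta/2$, we obtain
\[
\E[\phi_\rho(\x_M)-\phi_\rho(\x_0)]\le\frac\delta2\big(510\alpha-\E\,\Gs_\delta(\x^i)\big).
\]
At both $\x_0$ and $\x_M$ we have $|\phi_\rho-F_\rho|\le G\omega\le\alpha\delta/2$. Replacing $\phi_\rho$ by $F_\rho$ thus changes $510$ to $512$.
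\end{proof}

\subsubsection{Proof of Theorem \ref{thm:model}}
\begin{proof}
The conditions on $\delta$ give $m=1$, $\rho=\delta/2$ and $r_g\ge\delta$. Since $\delta\le r_0\le G/(\kappa L)$, they also give $\omega=\alpha\delta/(2\sqrt{d_u}\,G)$.

The Jacobian of $\nabla_yg^\circ$ equals that of $\nabla_yg$ at $\w^\circ$. Thus $g^\circ$ satisfies Assumption \ref{ass:LL} with the same $\mu$, $L_g$ and $\ell$, and so with the same $\kappa$. Let $\Phi^\circ$ be its exact response. By Proposition \ref{prop:chord} and Lemma \ref{lem:oracle}, the routines built from $g^\circ$ satisfy the first line of \eqref{eq:P}, and their maps $\Pb$ and $\Ph$ are within $\omega/2$ of $\Phi^\circ$.

Suppose epoch $i$ uses the anchor $\w^\circ$, and let $\z\in\Ball_\delta(\x^i)$. Then
\[
\|\z-\x^\circ\|\le(\lfloor r_g/\delta\rfloor-1)\delta/2+\delta\le r_g,\qquad\text{so}\qquad\|\Phi(\z)-\w^\circ\|\le2\kappa r_g .
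\]
It follows that
\[
\|\Phi^\circ(\z)-\Phi(\z)\|\overset{(a)}{\le}\frac1\mu\|\nabla_yg^\circ(\Phi(\z))-\nabla_yg(\Phi(\z))\|\overset{(b)}{\le}\frac{H}{2\mu}(2\kappa r_g)^2=\frac\omega2,
\]
where $(a)$ is \eqref{eq:stability} on the set $\Y(\z)$, and $(b)$ is Taylor's theorem under Assumption \ref{ass:hessian}. Hence \eqref{eq:P} holds in every epoch, and the proof of Theorem \ref{thm:main} applies.

The function $g$ is accessed only to build anchors. Their number is at most
\[
1+\frac{K}{\lfloor r_g/\delta\rfloor}\le1+\frac{2K\delta}{r_g}=\Oh\Big(1+\frac{\Delta\sqrt\Lambda}{\delta^{1/2}\epsilon^{3/2}}\Big).\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:clarke}}
\begin{proof}
\emph{Samples.} We implement Step \ref{step:robust} by the majority rule of \cite{ny}. Let $\gamma=\alpha/\kappa$. Form $\lceil8\ln(2K_0/p)\rceil$ independent means, each of $1+\lfloor36\sigma^2/\gamma^2\rfloor$ samples. Return one that is within $2\gamma/3$ of more than half of them, or an arbitrary one if none is.

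By Chebyshev's inequality, each mean is within $\gamma/3$ of the target with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $p/(2K_0)$. In that case the returned mean has error at most $\gamma$. At most $K_0$ estimates are made, which gives the sample bound. Let $\mathcal E_1$ be the event that all of them have error at most $\gamma$. Then $\mathbb P(\mathcal E_1)\ge1-p/2$.

\emph{The frozen objective.} Consider epoch $i$, with base point $\x$ and radius $\delta\le r_0$. Put $\psi=\langle\hb,\Phi\rangle$ and $\phi=\langle\hb,\Pb\rangle$. On $\mathcal E_1$ we have $\|\hb-\db(\x^\circ)\|\le\gamma+\gamma$, where the second term accounts for the error of $\Ph$. Every $\w$ in the convex hull of $\Phi(\Ball_\delta(\x))$ is within $2\kappa r_0$ of $\Phi(\x^\circ)$, so $\|\nabla f(\w)-\hb\|\le4\gamma$. By the mean value theorem,
\begin{equation}\label{eq:frozen}
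F-\psi\ \text{ is }4\alpha\text{-Lipschitz on }\Ball_\delta(\x).
\end{equation}
Let $\vb^*$ be given by Lemma \ref{lem:ball}(b) at $\x$. Since $|\phi-\psi|\le G\omega$, Lemma \ref{lem:ball} and \eqref{eq:frozen} show that, on $\mathcal E_1$,
\begin{equation}\label{eq:direction}
\langle\nabla\phi_\rho(\z),\vb^*\rangle\le-\Gs_\delta(\x)+5\alpha\qquad\text{for all }\z\in\Ball_{\delta/2}(\x).
\end{equation}

\emph{Concentration.} Let $X_t=\langle\g_t,\vb_t-\vb^*\rangle$, so that $|X_t|\le4\kappa G$. Let $\E_{t-1}$ denote expectation given the history before step $t$. Summing \eqref{eq:ogd} gives $\sum_tX_t\le\frac52\kappa G\sqrt M\le M\alpha/2$. The Azuma--Hoeffding inequality gives
\[
\mathbb P\Big(\sum_t(\E_{t-1}X_t-X_t)>M\alpha\Big)\le\exp\Big(-\frac{M\alpha^2}{32\kappa^2G^2}\Big)\le\frac{p}{4i^2}.
\]
Hence there is an event $\mathcal E_2$ of probability at least $1-p/2$ on which $\sum_t\E_{t-1}X_t\le3M\alpha/2$ in every epoch. From now on we work on $\mathcal E_1\cap\mathcal E_2$.

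By \eqref{eq:oracle}, \eqref{eq:direction} and $2\theta\kappa G\le\alpha/2$,
\[
\E_{t-1}X_t\ge\frac{\phi_\rho(\x_t)-\phi_\rho(\x_{t-1})}{D}+\Gs_\delta(\x)-5\alpha-\frac\alpha2 .
\]
Summing over $t$ gives $\phi_\rho(\x_M)-\phi_\rho(\x)\le\frac\delta2(7\alpha-\Gs_\delta(\x))$. We also have $2G\omega\le2\alpha\rho\le\alpha\delta/2$, so $|\phi_\rho-\langle\hb,\Ph\rangle|\le\kappa G\rho+2G\omega\le\alpha\delta$. Therefore
\begin{equation}\label{eq:test}
\langle\hb,\Ph(\x_M)-\Ph(\x)\rangle\le\frac\delta2\big(11\alpha-\Gs_\delta(\x)\big).
\end{equation}

\emph{The two outcomes.} If the epoch ends with a report, then \eqref{eq:test} gives $\Gs_\delta(\x)<19\alpha\le\epsilon$. If it is accepted, then \eqref{eq:frozen} and $\|\x_M-\x\|\le\delta/2$ give
\[
F(\x_M)-F(\x)\le-4\alpha\delta+2G\omega+2\alpha\delta\le-\alpha\delta .
\]
The radii of the accepted epochs thus sum to at most $\Delta/\alpha$, and the base points travel a total distance of at most $\Delta/(2\alpha)<K_0r_0$. Halting would require a distance greater than $K_0r_0$, so it never occurs.

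The report at radius $\delta=2^{-k}r_0$ is made within $\Delta/(\alpha\delta)+k+1$ epochs, each of which uses $\Oh(M)$ LL solves. This proves (a).

The path of base points has finite length, so it converges to some $\x^\infty$. Fix $\delta'>0$. Late reports $(\x,\delta)$ satisfy $\Ball_\delta(\x)\subseteq\Ball_{\delta'}(\x^\infty)$, so $\Gs_{\delta'}(\x^\infty)\le\epsilon$. By upper semicontinuity of $\partial F$ \cite{clarke}, the compact sets $\partial_{\delta'}F(\x^\infty)$ decrease to $\partial F(\x^\infty)$ as $\delta'\downarrow0$. Hence $\Gs_0(\x^\infty)\le\epsilon$, which proves (b).
\end{proof}

\subsection{Proofs of Section \ref{sec:lower}}\label{app:lower}
We use the following result of Arjevani et al., specialized to two queries per sample and failure probability $1/2$.

\begin{lem}[{\cite[Lemmas 2, 6 and 7]{arjevani}}]\label{lem:hard}
For every $T\in\mathbb N$ there is a function $F_T:\R^T\to\R$ with $F_T(\mathbf0)-\inf F_T\le12T$ and $\|\nabla F_T\|_\infty\le23$ such that the following holds. Let $\pi\in(0,1]$ and $R_T=230\sqrt T$, and let $d$ be sufficiently large. For $U\in\R^{d\times T}$ with orthonormal columns, define
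\[
\widehat F_U(\z)=F_T\bigg(\frac{U^\top\z}{\sqrt{1+\|\z\|^2/R_T^2}}\bigg)+\frac{\|\z\|^2}{10}.
\]
Then $\nabla\widehat F_U$ is $155$-Lipschitz. It has an unbiased estimator with variance at most $23^2(1-\pi)/\pi$ and mean-squared smoothness constant $336/\sqrt\pi$. Let $U$ be uniformly distributed, and let a randomized algorithm query this estimator at two points per sample. With probability at least $1/2$, every point $\z$ queried in rounds $t\le(T-\ln4)/(2\pi)$ satisfies $\|\nabla\widehat F_U(\z)\|\ge1/2$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Bounding the gradient.} Put $\varphi_U(\z)=\widehat F_U(\z)-\frac1{10}(\|\z\|-R_T)_+^2$, and subtract the gradient of the same term from the estimator. This term does not depend on $U$, so the new oracle can be simulated from the old one.

The gradient of $\varphi_U$ is the sum of $\frac15\Pi_{R_T}(\z)$ and a vector of norm at most $23\sqrt T$. Hence $\|\nabla\varphi_U\|\le69\sqrt T$ everywhere, and $\|\nabla\varphi_U\|\ge23\sqrt T$ outside $\Ball_{R_T}(\mathbf0)$. Inside this ball the gradient is unchanged. The last assertion of Lemma \ref{lem:hard} therefore holds for $\varphi_U$. The initial gap of $\varphi_U$ is at most $12T$, and its gradient is $156$-Lipschitz. The estimator has the same variance and has mean-squared smoothness constant at most $337/\sqrt\pi$.

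\emph{The bilevel instance.} Let $a=\sqrt{\kappa^2-1}$, so that $a^2\ge3\kappa^2/4$, and set
\[
s=10^4r,\qquad T=\Big\lfloor\frac{\Delta}{144\,\epsilon s}\Big\rfloor,\qquad\pi=\min\Big\{1,\Big(\frac{276\,\epsilon}{a\sigma}\Big)^2\Big\},
\]
with $\pi=1$ if $\sigma=0$. For small enough $c$ we have $T\ge8$. Take $\x^1=\mathbf0$, $d_u=d_\ell=d$, and
\[
g(\x,\y)=\tfrac12\|\y-a\x\|^2,\quad\Y(\x)=\{\y:\|\y-a\x\|_\infty\le1\},\quad f(\x,\y)=12\epsilon s\,\varphi_U\Big(\frac{\y}{as}\Big),
\]
with the correspondingly scaled estimator. Assumption \ref{ass:LL} holds with $C=-aI$ and $\ell=0$, so \eqref{eq:tilted} gives the prescribed $\kappa$. Moreover, $\y^*(\x)=a\x$ and $F(\x)=12\epsilon s\,\varphi_U(\x/s)$. The LL problem carries no information about $U$.

We check Assumption \ref{ass:UL} using $s\ge10^4\epsilon/(\kappa^2L)$. The initial gap is at most $144\epsilon sT\le\Delta$. The variance is at most $(276\epsilon/a)^2(1-\pi)/\pi\le\sigma^2$. The gradient of $f$ is Lipschitz with constant $156\cdot12\epsilon/(a^2s)\le L$, and
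\[
\|\nabla f\|\le\frac{12\epsilon\cdot69\sqrt T}{a}\le\frac{69}{a}\sqrt{\frac{\epsilon\Delta}{s}}\le\sqrt{L\Delta}\le G .
\]
The mean-squared smoothness constant is at most
\[
\frac{337\cdot12\epsilon}{a^2s\sqrt\pi}=\max\Big\{\frac{4044\,\epsilon}{a^2s},\ \frac{337\,\sigma}{23\,as}\Big\}.
\]
This is at most $L$ once $r$ is replaced by $\max\{r,\sigma/(\kappa L)\}$. Assumption \ref{ass:mss} then holds as well, and the rest of the proof is the same for both claims.

\emph{The bound.} The gradient of $F$ is $(1872\epsilon/s)$-Lipschitz and $s\ge10^4\delta$. Thus $\Gs_\delta(\x)\ge\|\nabla F(\x)\|-\epsilon$ for all $\x$.

Suppose that $N\le T/(4\pi)$, and regard $\widehat\x/s$ as a query in round $N+1$. Since $T\ge8$, we have $N+1\le(T-\ln4)/(2\pi)$. With probability at least $1/2$, it follows that $\|\nabla F(\widehat\x)\|\ge6\epsilon$, and hence $\Gs_\delta(\widehat\x)\ge5\epsilon$. For some fixed $U$ we then have $\E\,\Gs_\delta(\widehat\x)\ge5\epsilon/2$, a contradiction. Therefore
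\[
N>\frac{T}{4\pi}\ge c\,\frac{\Delta}{r\epsilon}\Big(1+\frac{\kappa^2\sigma^2}{\epsilon^2}\Big)
\]
for a sufficiently small absolute constant $c$.
\end{proof}

\end{document}
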